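# Order-optimal non-symmetric weights for the Matei–Baras algorithm on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed optimization algorithm of Matei and Baras allows the two ends of a link to give it different positive weights. We ask how much speed this freedom can buy, in the worst case over smooth, strongly convex local costs and with the best constant step-size. For connected networks that exclude a fixed minor, planar networks in particular, we answer this question up to a factor that depends only on the excluded minor. The best convergence time over all positive weights is governed by a semidefinite program for a symmetric Laplacian with one grounded node. An explicit formula turns its solution into weights that attain this time. On every such network with $N$ agents, these weights improve on the best symmetric ones by a factor of order at least $N/\log N$. On the square torus, the network factor in the convergence time drops from $\Theta(N^2)$ to $\Theta(N\log N)$. The characterization fails on three-dimensional tori, and it also fails if negative weights are allowed.

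## I. INTRODUCTION

The speed of a distributed algorithm depends on the network and on the weights placed on its links. The network is usually given, while the weights can be designed. In consensus-based optimization they are normally required to be doubly stochastic, so that the agents minimize the correct sum.

The algorithm of Matei and Baras [1] has no such requirement. It applies a first order primal-dual method to the constraint $Lx=0$, where $L$ is a weighted Laplacian. The solution is the same for all positive weights, and [1, Remark 2.2] points out that $l_{ij}$ may differ from $l_{ji}$. The effect of connectivity on the rate is discussed in [1], but the effect of this asymmetry is not. This leads to our question: *how fast can the algorithm be made on a given network by choosing non-symmetric weights, and which weights should be chosen?*

For symmetric weights, design problems of this type are semidefinite programs [2], [3]. Asymmetry is known to help in several related settings. It improves the eigenvalues of consensus iterations on lattices [4], and it can accelerate a Markov chain quadratically when the state space is enlarged [5], [6]. The closest work is that of Chatterjee [7], who measures a non-reversible chain by the second smallest singular value of its generator and shows that a drift improves this value quadratically on a cycle; see also [8]. There the norm is weighted by the stationary distribution. In our problem the norm is always Euclidean, and we optimize over all generators on a fixed graph, which is a non-convex problem.

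Our main result solves this problem, up to a constant factor, on graphs that exclude a fixed minor. No bound on the degrees is needed. Let $\psi$ be the smallest ratio between the largest eigenvalue of a symmetric Laplacian and the smallest eigenvalue of the same Laplacian grounded at one node. Let $Q$ be the condition number of the local costs. We prove the following.

- On every connected graph, explicit non-symmetric weights give convergence time $O(Q\psi)$.
- If the graph excludes a fixed minor, no positive weights and no constant step-size give a smaller order.

The second statement is the harder one. It says that on a planar network no pattern of circulations does substantially better than directing the weights toward a single agent. These results concern the choice of weights for the iteration of [1]. Accelerated algorithms such as those of [10] use different iterations and have better complexity.

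Section II describes the model, and Section III reduces the question to one about singular values. Section IV contains the tools for the lower bound, and Section V proves the main result. Section VI compares it with symmetric weights, and Section VII works out examples.

*Notation and definitions:* A prime denotes transposition, $\mathbb 1$ is the vector of all ones, and $\|\cdot\|$ is the Euclidean norm. The singular values of an $N\times N$ matrix $A$ are $\sigma_1(A)\le\dots\le\sigma_N(A)$, and $\kappa(A)=\sigma_N(A)/\sigma_2(A)$. A graph is $K_h$-*minor-free* if the complete graph $K_h$ cannot be obtained from it by deletions and edge contractions. Planar graphs are $K_5$-minor-free. The symbols $c_h,C_h$ denote positive constants that depend only on $h$ and may change between occurrences.

## II. PROBLEM DESCRIPTION

### A. Communication model

The agents are the nodes of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes. The set of neighbors of $i$ is $\mathcal N_i$. A *Laplacian* of $\mathcal G$ is a matrix $L$ of the form

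$$(Lz)_i=\sum_{j\in\mathcal N_i}l_{ij}(z_i-z_j),\qquad l_{ij}>0. \tag{1}$$

Its nullspace is spanned by $\mathbb 1$. We reserve the letter $W$ for symmetric Laplacians, with weights $w_{ij}=w_{ji}$.

For a node $r$, let $W_r$ be $W$ with row and column $r$ removed. The *grounded eigenvalue* $\gamma_r(W)$ is the smallest eigenvalue of $W_r$. Define

$$\kappa(\mathcal G)=\inf_L\kappa(L),\qquad \chi(\mathcal G)=\inf_W\kappa(W),\qquad \psi(\mathcal G)=\inf_{W,r}\frac{\sigma_N(W)}{\gamma_r(W)} .$$

*Remark 2.1:* We will use the following properties.

(a) The number $1/\psi(\mathcal G)$ is the largest of the values of $N$ semidefinite programs, one for each $r$: maximize $t$ subject to $W\preceq I$, $W_r\succeq tI$ and $w_{ij}\ge0$.

(b) By interlacing, $\gamma_r(W)\le\sigma_2(W)$. Hence $\psi(\mathcal G)\ge\chi(\mathcal G)$.

(c) If $Nz_r^2\le R\,z'Wz$ for all $z\perp\mathbb 1$, then $1/\gamma_r(W)\le1/\sigma_2(W)+R$. Indeed, a vector that vanishes at $r$ has the form $z-z_r\mathbb 1$ with $z\perp\mathbb 1$, and its squared norm is $\|z\|^2+Nz_r^2$.

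### B. Optimization model

The agents seek the minimizer $x^*$ of $\sum_{i=1}^Nf_i(x)$ over $\mathbb R^n$, where only agent $i$ knows $f_i$. Fix $0<m\le M$ and put $Q=M/m$.

*Assumption 2.1:* Each $f_i$ is twice continuously differentiable, and $mI\preceq\nabla^2f_i(x)\preceq MI$ for all $x$.

### C. Distributed algorithm

Let $F(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf L=L\otimes I$. Algorithm $(A_1)$ of [1] is

$$\mathbf x_{k+1}=\mathbf x_k-\alpha\left[\nabla F(\mathbf x_k)+\mathbf L'\lambda_k\right],\qquad \lambda_{k+1}=\lambda_k+\alpha\mathbf L\mathbf x_k. \tag{2}$$

Let $\mathbf x^*=\mathbb 1\otimes x^*$. There is a unique $\lambda^*$ with $\nabla F(\mathbf x^*)+\mathbf L'\lambda^*=0$ and $\lambda_0-\lambda^*\in\mathrm{Range}(\mathbf L)$. The error is $e_k=(\mathbf x_k-\mathbf x^*,\lambda_k-\lambda^*)$, and its second component stays in $\mathrm{Range}(\mathbf L)$.

Let $\rho(L,\alpha)$ be the supremum of $\limsup_k\|e_k\|^{1/k}$ over all initial values and all costs satisfying Assumption 2.1. The *convergence time* is $\tau(L,\alpha)=1/(1-\rho(L,\alpha))$ if $\rho(L,\alpha)<1$, and is infinite otherwise. We want to determine

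$$T(\mathcal G)=\inf_{L,\ \alpha>0}\tau(L,\alpha)$$

and to compare it with $T_{\rm sym}(\mathcal G)$, the same infimum over symmetric Laplacians.

## III. AN EQUIVALENT PROBLEM ABOUT SINGULAR VALUES

In this section we show that, up to absolute constants, the weights matter only through $\kappa(L)$. An upper bound of the same order for the incremental version of (2) appears in [9].

*Proposition 3.1:* Let $L$ be any $N\times N$ matrix whose nullspace is spanned by $\mathbb 1$, and let $\kappa=\kappa(L)$. Then $\tau(L,\alpha)\ge Q\kappa^2/4$ for every $\alpha>0$. If $L$ is scaled so that $\sigma_N(L)=\sqrt{mM}$, and $\alpha=1/(4M)$, then under Assumption 2.1

$$\|e_k\|^2\le\frac53\left(1-\frac{3}{80Q\kappa^2}\right)^k\|e_0\|^2 .$$

Consequently

$$\tfrac14Q\,\kappa(\mathcal G)^2\le T(\mathcal G)\le54\,Q\,\kappa(\mathcal G)^2,\qquad \tfrac14Q\,\chi(\mathcal G)^2\le T_{\rm sym}(\mathcal G)\le54\,Q\,\chi(\mathcal G)^2. \tag{3}$$

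*Proof:* For the lower bound, suppose that $\rho=\rho(L,\alpha)<1$, and take $f_i(x)=a\|x\|^2/2$ with $a\in\{m,M\}$. Each singular value $\sigma>0$ gives an invariant plane of the error dynamics, with eigenvalues $1-\alpha\beta$, where $\beta^2-a\beta+\sigma^2=0$. Their product is $1-\alpha a+\alpha^2\sigma^2$. Taking $a=m$ and $\sigma=\sigma_N$, we get $\alpha<m/\sigma_N^2$.

If $M\ge2\sigma_2$, take $a=M$ and $\sigma=\sigma_2$. The smaller root is at most $2\sigma_2^2/M$, so $1-\rho\le2/(Q\kappa^2)$. If $M<2\sigma_2$, take $a=m$. The consensus direction has eigenvalue $1-\alpha m$, so $1-\rho\le m^2/\sigma_N^2\le4/(Q^2\kappa^2)$. Both cases give the lower bound.

For the upper bound, write $e_k=(x,y)$. Then $e_{k+1}=(x-\alpha p,\ y+\alpha\mathbf Lx)$, where $p=Hx+\mathbf L'y$ and $H$ is an average of Hessians, so that $mI\preceq H\preceq MI$. Let

$$V_k=\|x\|^2+\|y\|^2+2\alpha\,y'\mathbf Lx .$$

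Since $\alpha\sigma_N\le1/4$, we have $\frac34\|e_k\|^2\le V_k\le\frac54\|e_k\|^2$. Expansion gives

$$V_{k+1}-V_k=-2\alpha x'Hx+\alpha^2\left(\|Hx\|^2-\|\mathbf L'y\|^2+3\|\mathbf Lx\|^2\right)-2\alpha^3(\mathbf Lx)'\mathbf Lp .$$

The last term is at most $\frac{\alpha^2}{4}\left(2\|\mathbf Lx\|^2+\|Hx\|^2+\|\mathbf L'y\|^2\right)$. Both $\|Hx\|^2$ and $\|\mathbf Lx\|^2$ are at most $Mx'Hx$, and $\|\mathbf L'y\|\ge\sigma_2\|y\|$. Therefore

$$V_{k+1}-V_k\le-\tfrac34\left(\alpha m\|x\|^2+\alpha^2\sigma_2^2\|y\|^2\right)\le-\frac{3}{80Q\kappa^2}V_k ,$$

which proves the remaining claims. ∎

## IV. AUXILIARY RESULTS

This section prepares the lower bound on $\kappa(\mathcal G)$. We use the following separator theorem. It was stated by Lee [11, Theorem 1.1]. A flaw was later found in his argument, and a proof was supplied by Davies, Rzążewski, Spalding-Jamieson and Walczak [12].

> For every $h$ there is a constant $B_h$ with the following property. Consider a list of $t$ connected node sets of a $K_h$-minor-free graph, and suppose that their intersection graph has $k$ edges. Then one can remove at most $B_h\sqrt k$ of the sets so that each component of the remaining intersection graph has at most $2t/3$ members.

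*Proposition 4.1:* Let $R$ be a random non-empty connected node set of a $K_h$-minor-free graph. Let $p$ be the probability that two independent copies of $R$ intersect, and put $\epsilon=B_h\sqrt p$. Then there is a node set $A$ such that

$$\Pr(R\subseteq A)\ge\tfrac13-\epsilon,\qquad \Pr(R\cap A=\emptyset)\ge\tfrac13-\epsilon,$$

and with probability at least $1-\epsilon$ one of these two events occurs.

*Proof:* Take lists of $t$ sets from the support of $R$ whose empirical distributions converge to the law of $R$. Their intersection graphs have at most $(p+o(1))t^2$ edges, so the separator theorem removes at most $(\epsilon+o(1))t$ sets.

Group the remaining components into two classes of size at most $2t/3$. For the first class, take one component of size at least $t/3$ if there is one. Otherwise add components until the size reaches $t/3$ or none are left. Each class then has at least $(1/3-\epsilon-o(1))t$ members.

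Let $A$ be the union of the sets in the first class. The sets in the second class avoid $A$. Finally, let $t\to\infty$ along a subsequence on which $A$ is constant. ∎

The next result is the main tool, and it holds on any graph. Consider a Markov chain on $\mathcal V$ with a random initial node and a stopping probability at each node, and assume that it stops almost surely. Its *trajectory* $X$ is the finite sequence of visited nodes. We write $\Pr_r$ and $\mathrm E_r$ when the chain starts at $r$.

A map $\Phi$ from trajectories to vectors with non-negative entries is called *monotone* if deleting an initial part of a trajectory, while keeping its last node, never increases an entry.

*Proposition 4.2:* Suppose that two independent copies of $X$ visit a common node with probability $p>0$. Let $\Phi$ be monotone, with $\mathrm E\,\Phi(X)$ finite. Then there are a node $r$ and a set $\mathcal C$ of trajectories starting at $r$ such that

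$$\Pr\nolimits_r(\mathcal C)\ge\frac34,\qquad \left\|\mathrm E_r[\Phi\,1_{\mathcal C}]\right\|^2\le\frac{514}{p}\,\|\mathrm E\,\Phi(X)\|^2 .$$

*Proof:* Let $X,Y$ be independent copies, extended by a dummy state after they stop. Let $\mathcal F_{st}$ be generated by the *history* $(X_0,\dots,X_s;Y_0,\dots,Y_t)$. Call $(s,t)$ a *meeting* if $X_s=Y_t\in\mathcal V$. Call it *minimal* if no other meeting $(s_1,t_1)$ has $s_1\le s$ and $t_1\le t$.

*Step 1: a weighted count of meetings.* This step follows the method of Fitzsimmons and Salisbury [13], as presented in [14, Section 3]. Let $A_{st}$ be the event that $(s,t)$ is the lexicographically first meeting, and put

$$a_{st}=\Pr(A_{st}\mid\mathcal F_{st}),\qquad S=\sum_{s,t}a_{st}.$$

Then $\mathrm E S=p$. The event that $(s,t)$ is a minimal meeting belongs to $\mathcal F_{st}$ and contains $A_{st}$. Hence $a_{st}$ vanishes outside this event.

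Let $Z\ge0$ be bounded. By independence, $\mathrm E(Z\mid\mathcal F_{st})=\mathrm E\big(\mathrm E(Z\mid\mathcal F_{\infty t})\mid\mathcal F_{s\infty}\big)$. Two applications of Doob's inequality give Cairoli's bound $\mathrm E(Z^*)^2\le16\,\mathrm EZ^2$ for $Z^*=\sup_{s,t}\mathrm E(Z\mid\mathcal F_{st})$. The events $A_{st}$ are disjoint and have total probability $p$, so

$$\mathrm E[SZ]=\sum_{s,t}\mathrm E\left[1_{A_{st}}\mathrm E(Z\mid\mathcal F_{st})\right]\le4\sqrt{p\,\mathrm EZ^2}.$$

Taking $Z=\min(S,k)$ and letting $k\to\infty$, we obtain $\mathrm ES^2\le16p$.

Call a history *good* if $a_{st}>0$ and $\mathrm E(S\mid\mathcal F_{st})\le32$. The other histories contribute at most $\mathrm ES^2/32\le p/2$ to $\sum_{s,t}\mathrm E\,a_{st}$. Thus

$$\sum_{s,t}\mathrm E\left[a_{st}1_{\rm good}\right]\ge p/2. \tag{4}$$

*Step 2: separating the two futures.* Fix a good history, with $X_s=Y_t=v$. The futures $X^+=(X_s,X_{s+1},\dots)$ and $Y^+=(Y_t,Y_{t+1},\dots)$ are independent, and both have law $\Pr_v$.

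Every other minimal meeting $(s_1,t_1)$ satisfies either $s_1>s,\ t_1<t$ or $s_1<s,\ t_1>t$. In the first case $a_{s_1t_1}$ does not depend on $Y^+$, and in the second it does not depend on $X^+$. Therefore, given the history,

$$S=a_{st}+S_1(X^+)+S_2(Y^+)$$

for non-negative functions $S_1,S_2$ with $\mathrm E_v(S_1+S_2)\le32$.

Let $\mathcal C$ be the set of trajectories $\omega$ from $v$ with $S_1(\omega)+S_2(\omega)\le128$. By Markov's inequality, $\Pr_v(\mathcal C)\ge3/4$. If both futures lie in $\mathcal C$, then $S\le257$.

*Step 3: choosing the history.* Put $I=\Phi(X)'\Phi(Y)$, so that $\mathrm EI=\|\mathrm E\,\Phi(X)\|^2$. For a good history let $b_{st}=\|\mathrm E_v[\Phi1_{\mathcal C}]\|^2$. By independence of the futures and monotonicity,

$$b_{st}=\mathrm E\left[\Phi(X^+)'\Phi(Y^+)\,1_{\{X^+,Y^+\in\mathcal C\}}\mid\mathcal F_{st}\right]\le\mathrm E\left[I\,1_{\{S\le257\}}\mid\mathcal F_{st}\right].$$

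It follows that

$$\sum_{s,t}\mathrm E\left[a_{st}1_{\rm good}\,b_{st}\right]\le\mathrm E\left[S\,I\,1_{\{S\le257\}}\right]\le257\,\mathrm EI .$$

By (4), some good history has $b_{st}\le514\,\mathrm EI/p$. Its node $v$ and its set $\mathcal C$ are as required. ∎

We end the section by bounding a Laplacian with a symmetric one. A graph is $D$-*degenerate* if its nodes can be ordered so that each has at most $D$ earlier neighbors. Every $K_h$-minor-free graph is $D$-degenerate for some $D$ depending only on $h$ [15].

*Proposition 4.3:* Let $L$ be a Laplacian of a $D$-degenerate graph, with $\sigma_N(L)=1$. There are numbers $c_{ij}>0$, $j\in\mathcal N_i$, such that

$$\sum_{j\in\mathcal N_i}\frac{l_{ij}^2}{c_{ij}}\le1\quad\text{for all } i, \tag{5}$$

and such that the symmetric Laplacian with weights $w_{ij}=c_{ij}+c_{ji}$ satisfies $L'L\preceq W$ and $\sigma_N(W)\le16D$.

*Proof:* Every row and column of $L$ has norm at most one. In particular $\sum_jl_{ij}=L_{ii}\le1$. Put $c_{ij}=2Dl_{ij}^2$ if $j$ is earlier than $i$, and $c_{ij}=2l_{ij}$ otherwise. The earlier and the later neighbors each contribute at most $1/2$ to (5).

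By (5) and the Cauchy–Schwarz inequality, $(Lz)_i^2\le\sum_jc_{ij}(z_i-z_j)^2$. Summing over $i$ gives $L'L\preceq W$.

Finally, $\sum_jc_{ij}\le2D+2$. In $\sum_jc_{ji}$, the later neighbors contribute at most $2D$ by the column bound, and each of the at most $D$ earlier neighbors contributes at most $2$. Hence $\sigma_N(W)\le2\max_iW_{ii}\le16D$. ∎

## V. OPTIMAL WEIGHTS FOR ALGORITHM $(A_1)$

### A. Construction of the weights

Fix a symmetric Laplacian $W$ and a node $r$. The matrix $W_r$ has one irreducible block for each component of $\mathcal G-r$. On each component, let $\phi$ be a positive eigenvector for the smallest eigenvalue of that block, and put $\phi_r=0$. Then

$$(W\phi)_i\ge\gamma_r(W)\,\phi_i>0\qquad(i\ne r). \tag{6}$$

In particular, every $i\ne r$ has a neighbor $j$ with $\phi_j<\phi_i$. Writing $t_+=\max(t,0)$, define

$$\hat l_{ij}=\frac{w_{ij}(\phi_i-\phi_j)_+}{b_i},\qquad b_i=\Big(\sum_{j\in\mathcal N_i}w_{ij}(\phi_i-\phi_j)_+^2\Big)^{1/2}\qquad(i\ne r), \tag{7}$$

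together with $\hat l_{rj}=0$ and $b_r=0$. Let $\hat L$ be the matrix (1) with these non-negative weights.

*Theorem 5.1:* On every connected graph,

$$\hat L'\hat L\preceq W\qquad\text{and}\qquad\sigma_2(\hat L)^2\ge\gamma_r(W).$$

Consequently $\kappa(\mathcal G)^2\le\psi(\mathcal G)$.

*Proof:* By the Cauchy–Schwarz inequality,

$$(\hat Lz)_i^2\le\sum_{j\in\mathcal N_i:\ \phi_j<\phi_i}w_{ij}(z_i-z_j)^2 .$$

Each edge occurs for at most one of its ends, so $\hat L'\hat L\preceq W$.

From (7) we have $\hat L\phi=b$ and

$$(\hat L'b)_i=\sum_jw_{ij}(\phi_i-\phi_j)_+-\sum_jw_{ij}(\phi_j-\phi_i)_+=(W\phi)_i .$$

Let $\hat L_r$ be $\hat L$ with row and column $r$ removed, and restrict $\phi$ to the nodes other than $r$. By (6), $\hat L_r'\hat L_r\phi\ge\gamma_r(W)\phi$ entrywise.

When the nodes are ordered by $\phi$, the matrix $\hat L_r$ is triangular, with positive diagonal and non-positive off-diagonal entries. Its inverse is therefore entrywise non-negative, and so is $B=(\hat L_r'\hat L_r)^{-1}$. We obtain $B\phi\le\phi/\gamma_r(W)$. Since $\phi$ is positive, the spectral radius of $B$ is at most $1/\gamma_r(W)$. Thus, for $z\perp\mathbb 1$,

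$$\|\hat Lz\|^2=\|\hat L(z-z_r\mathbb 1)\|^2\ge\gamma_r(W)\|z-z_r\mathbb 1\|^2\ge\gamma_r(W)\|z\|^2 .$$

Finally, $\hat L+\epsilon W$ has positive weights for $\epsilon>0$, and $\kappa(\hat L+\epsilon W)\to\kappa(\hat L)$ as $\epsilon\to0$. ∎

*Remark 5.1:* The weights (7) are acyclic and lead to $r$. In a consensus iteration they would make all agents adopt the value of agent $r$. In (2) they cause no bias, because the term $\mathbf L'\lambda$ carries information in the opposite direction.

### B. Optimality of the weights

*Theorem 5.2:* If $\mathcal G$ is connected and $K_h$-minor-free, then every Laplacian $L$ of $\mathcal G$ satisfies $\kappa(L)^2\ge c_h\,\psi(\mathcal G)$.

*Proof:* Scale $L$ so that $\sigma_N(L)=1$, and put $\kappa=\kappa(L)$ and $\beta=10\kappa/\sqrt N$. Then

$$\|z\|\le\kappa\|Lz\|\qquad(z\perp\mathbb 1). \tag{8}$$

Let $c_{ij}$ and $W$ be given by Proposition 4.3. Since $\sigma_N(W)\le C_h$, it suffices to find a node $r$ with $1/\gamma_r(W)\le C_h\kappa^2$. We find it by running the Markov chain generated by $-L$, with a suitable stopping rule.

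*Step 1: the stopping rule.* Let $g\ge0$ be a non-zero vector and $G=\mathrm{diag}(g)$. The matrix $L+G$ has non-positive off-diagonal entries and is irreducibly diagonally dominant, so its inverse is entrywise positive. Put

$$\mu(g)=(L'+G)^{-1}\mathbb 1/N .$$

The map $g\mapsto\mu(g)/(\beta\|\mu(g)\|)$ sends the set $\{g\ge0:\|g\|=1/\beta\}$ continuously into itself. This set is homeomorphic to a simplex, so Brouwer's theorem gives a fixed point $g$. Write $\mu=\mu(g)$.

Multiplying $(L'+G)\mu=\mathbb 1/N$ by $\mathbb 1'$ gives $g'\mu=1$. Since $g$ and $\mu$ are positive and proportional,

$$\|g\|=1/\beta,\qquad\|\mu\|=\beta .$$

Let $X$ start at a uniformly chosen node. From $i$, it jumps to $j$ with probability $l_{ij}/(L_{ii}+g_i)$ and stops with probability $g_i/(L_{ii}+g_i)$. Denote its last node by $X_{\rm end}$.

The equation for $\mu$ says that the expected number of visits to $i$ is $\mu_i(L_{ii}+g_i)$. Hence the expected number of jumps from $i$ to $j$ is $\mu_il_{ij}$, and $X_{\rm end}$ has law $\nu_i=\mu_ig_i>0$.

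*Step 2: two trajectories meet with probability bounded below.* Let $A$ be a node set with indicator vector $1_A$, and let $z_i=\Pr_i(X_{\rm end}\in A)$. Conditioning on the first step gives $Lz=G(1_A-z)$, so $\|Lz\|\le1/\beta$. By (8), the standard deviation of $z_{X_0}$ is at most $\kappa/(\beta\sqrt N)=1/10$. Therefore

$$\mathrm{Cov}\big(1_A(X_0),1_A(X_{\rm end})\big)=\mathrm{Cov}\big(1_A(X_0),z_{X_0}\big)\le\tfrac1{20}. \tag{9}$$

Let $p$ be the probability that two independent copies of $X$ visit a common node. Suppose that $B_h\sqrt p\le1/12$, and choose $A$ by applying Proposition 4.1 to the set of visited nodes.

Let $q_{00},q_{01},q_{10},q_{11}$ be the joint probabilities of the two indicators in (9). Then $q_{00},q_{11}\ge1/4$ and $q_{01}+q_{10}\le1/12$. The covariance is

$$q_{00}q_{11}-q_{01}q_{10}\ge\tfrac1{16}-\tfrac1{576}>\tfrac1{20},$$

which contradicts (9). Hence $p>(12B_h)^{-2}$.

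*Step 3: choice of the grounded node.* Let $n_{ij}(\omega)$ be the number of jumps from $i$ to $j$ in a trajectory $\omega$. Define $\Phi(\omega)$ as the vector with entries

$$\frac{n_{ij}(\omega)}{\beta\sqrt{c_{ij}}}\quad(i\in\mathcal V,\ j\in\mathcal N_i),\qquad\qquad\frac{1_{\{\omega\text{ ends at }i\}}}{\sqrt{\nu_i}}\quad(i\in\mathcal V).$$

This map is monotone, and by (5)

$$\|\mathrm E\,\Phi(X)\|^2=\frac1{\beta^2}\sum_{i,j}\frac{\mu_i^2l_{ij}^2}{c_{ij}}+\sum_i\nu_i\le2 .$$

Proposition 4.2 gives $r$ and $\mathcal C$ with $\Pr_r(\mathcal C)\ge3/4$ and

$$\|\mathrm E_r[\Phi1_{\mathcal C}]\|^2\le K,\qquad\text{where } K=1028/p\in[1,C_h]. \tag{10}$$

*Step 4: the grounded eigenvalue.* Let $z\perp\mathbb 1$ satisfy $z'Wz=\sum_{i,j}c_{ij}(z_i-z_j)^2=1$. Since $L'L\preceq W$, inequality (8) gives $\|z\|\le\kappa$. Thus $1/\sigma_2(W)\le\kappa^2$ and $\mathrm E|z_{X_0}|\le\kappa/\sqrt N\le\beta$. By the Cauchy–Schwarz inequality and (5),

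$$\mathrm E|z_{X_{\rm end}}-z_{X_0}|\le\sum_{i,j}\mu_il_{ij}|z_i-z_j|\le\|\mu\|=\beta .$$

Hence $\sum_i\nu_i|z_i|\le2\beta$, and the set $U=\{i:|z_i|>32K\beta\}$ has $\nu(U)\le1/(16K)$.

Now apply the Cauchy–Schwarz inequality to each of the two groups of entries in (10). This gives

$$\Pr\nolimits_r(\mathcal C,\ X_{\rm end}\in U)\le\sqrt{K\nu(U)}\le\tfrac14,\qquad \mathrm E_r\left[|z_{X_{\rm end}}-z_r|\,1_{\mathcal C}\right]\le\beta\sqrt K .$$

By the second bound, the trajectories in $\mathcal C$ with $|z_{X_{\rm end}}-z_r|>4K\beta$ have probability at most $1/4$. Since $\Pr_r(\mathcal C)\ge3/4$, some trajectory in $\mathcal C$ avoids both exceptional events. Therefore $|z_r|\le36K\beta$, that is,

$$Nz_r^2\le(360K)^2\kappa^2 .$$

The node $r$ does not depend on $z$. Remark 2.1(c) now gives $1/\gamma_r(W)\le\left(1+(360K)^2\right)\kappa^2$. ∎

Combining the two theorems with (3) answers our question.

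*Corollary 5.1:* Let $\mathcal G$ be connected and $K_h$-minor-free. Under Assumption 2.1, the best convergence time of $(A_1)$ over all positive weights and constant step-sizes satisfies

$$c_h\,Q\,\psi(\mathcal G)\le T(\mathcal G)\le54\,Q\,\psi(\mathcal G).$$

To attain this order, take a nearly optimal pair $(W,r)$ with positive weights in Remark 2.1(a). Use $\hat L+\epsilon W$ with $\epsilon$ small, and choose the scale and step-size of Proposition 3.1.

## VI. SYMMETRIC WEIGHTS REVISITED

By (3), the best symmetric weights give a time of order $Q\chi^2$. To measure the gain we need a supporting estimate of $\psi$ in terms of $\chi$. We use the following embedding theorem, obtained from the partitions of Klein, Plotkin and Rao [16] by an argument of Rabinovich [17]; see also [18, Section 4].

> For every $h$ there is a constant $A_h$ with the following property. If $d$ is the shortest path distance for non-negative edge lengths on a connected $K_h$-minor-free graph, then some $z\in\mathbb R^N$ satisfies $|z_i-z_j|\le d(i,j)$ for all $i,j$, and $\sum_{i,j}d(i,j)\le A_h\sum_{i,j}|z_i-z_j|$.

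The next proposition is an edge-weighted form of the flow argument of Biswal, Lee and Rao [18]. The use of a twice subdivided graph follows [19].

*Proposition 6.1:* Let $W$ be a symmetric Laplacian of a connected $K_h$-minor-free graph. There is a random simple path $P$, with independent uniform endpoints, such that the numbers $\theta_e=\Pr(e\in P)$ satisfy

$$\Theta:=\sum_{e\in\mathcal E}\frac{\theta_e^2}{w_e}\le\frac{2A_h^2}{N\sigma_2(W)}. \tag{11}$$

Two independent copies of $P$ share a node with probability at least $1/(2h^4)$. Moreover, $\kappa(W)\ge c_hN$.

*Proof:* The attainable vectors $\theta$ form a polytope. By the minimax theorem, the smallest value of $\sqrt\Theta$ equals the largest value of $N^{-2}\sum_{i,j}d(i,j)$ over edge lengths $\ell_e\ge0$ with $\sum_ew_e\ell_e^2\le1$. For such lengths, the vector $z$ from the embedding theorem has $z'Wz\le1$. Hence $N^{-2}\sum_{i,j}(z_i-z_j)^2\le2/(N\sigma_2(W))$, and (11) follows.

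Next, replace each edge of $K_h$ by a path of three edges, and map the nodes of the resulting graph independently and uniformly to $\mathcal V$. Route each edge independently, using the conditional law of $P$ given its endpoints. There are fewer than $2h^4$ pairs of edges without a common end, and the routes of such a pair are independent copies of $P$.

Suppose that all these pairs of routes were disjoint. The routes at each original node of $K_h$ would form a connected set, and these $h$ sets would be disjoint. Each middle route would join its two sets while avoiding the other sets and the other middle routes. This would give a $K_h$ minor. So some pair always intersects, and the union bound proves the second claim.

Finally, $\Pr(i\in P)\le1/N+\sum_{e\ni i}\theta_e$, and $\big(\sum_{e\ni i}\theta_e\big)^2\le W_{ii}\sum_{e\ni i}\theta_e^2/w_e$. Therefore

$$\frac1{2h^4}\le\sum_i\Pr(i\in P)^2\le\frac2N+4\sigma_N(W)\Theta\le\frac{(2+8A_h^2)\,\kappa(W)}{N}. \qquad∎$$

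*Proposition 6.2:* Under the same assumptions, some node $r$ satisfies $1/\gamma_r(W)\le C_h\log N/\sigma_2(W)$.

*Proof:* We join pieces of the paths of Proposition 6.1, at increasing scales, into a random walk from a single node.

Let $\pi$ be the law of $P$ and let $q=1/(4h^4)$. Repeatedly discard a path if the remaining paths that meet it have total mass less than $q$. Discarding $P$ destroys intersecting ordered pairs of mass less than $2q\pi(P)$, so some paths survive. From now on we consider only surviving paths. For each of them, the paths that meet it have total mass $D(P)\ge q$.

For each unordered intersecting pair $\{P,\tilde P\}$, allowing $P=\tilde P$, fix a common node. For each $P$, cut $[0,1)$ into consecutive intervals $I(P,\tilde P)$ of lengths $\pi(\tilde P)/D(P)$, in the order in which the chosen nodes occur along $P$. A *state* is a pair $(P,u)$ with $u\in[0,1)$. If $u\in I(P,\tilde P)$, the state is located at the node chosen for $\{P,\tilde P\}$.

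Draw the initial path with probability proportional to $\pi(P)D(P)$, and draw $u$ independently and uniformly. The probability of $P$ is at most $\pi(P)/q$, because $D$ lies between $q$ and the total surviving mass. The following two moves preserve this law.

- A *slide at scale* $\delta$ redraws $u$ uniformly in its dyadic interval of length $\delta$, and walks along $P$ to the new location.
- A *switch* replaces $(P,u)$, with $u\in I(P,\tilde P)$, by $(\tilde P,\tilde u)$, with $\tilde u$ uniform in $I(\tilde P,P)$. The location does not change. The law is preserved because the probability of $(P,\tilde P)$ is proportional to $\pi(P)\pi(\tilde P)$.

Put $J=\lceil\log_2(2N)\rceil$ and $\delta_j=2^{j-J}$. In round $j=1,\dots,J$, slide at scale $\delta_j$ and then switch. In round $J+1$, walk to the first node of the current path. Let $P_j$ be the path walked along in round $j$, and let $\xi$ be the initial location.

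Call a node $v$ *likely* if $\Pr(\xi=v)\ge1/(2N)$. The likely nodes have total probability at least $1/2$. For likely $v$,

$$\Pr(P_j=P\mid\xi=v)\le\frac{\pi(P)}{q\,\delta_{j-1}}\qquad(1\le j\le J+1). \tag{12}$$

For $j=1$ this holds because $\delta_0\le1/(2N)$. For $j>1$ it holds because, given the past, the preceding slide makes $u$ uniform on an interval of length $\delta_{j-1}$.

Let $p_j(e\mid v)$ be the probability that round $j$ traverses $e$, given $\xi=v$. Then, for likely $v$,

$$p_j(e\mid v)\le\frac{\theta_e}{q\,\delta_{j-1}},\qquad\text{while}\qquad\mathrm E\,p_j(e\mid\xi)\le\frac{\delta_j\theta_e}{q}.$$

The first bound follows from (12). For the second, note that on a given path at most one dyadic interval of length $\delta_j$ contains locations on both sides of $e$. The case $j=J+1$ is immediate.

For $i\le j$ we get $\mathrm E\left[1_{\{\xi\text{ likely}\}}\,p_i(e\mid\xi)\,p_j(e\mid\xi)\right]\le2^{1+i-j}\theta_e^2/q^2$. Summing over all pairs of rounds and all edges, we find a likely node $r$ with

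$$\sum_e\frac1{w_e}\Big(\sum_jp_j(e\mid r)\Big)^2\le\frac{12(J+1)\Theta}{q^2}.$$

By (12), the walk conditioned on $\xi=r$ ends at any given node with probability at most $1/(qN)$. Summing the increments of a vector $z$ along this walk and using the Cauchy–Schwarz inequality, we obtain

$$|z_r|\le\frac1q\sqrt{12(J+1)\,\Theta\;z'Wz}+\frac{\|z\|}{\sqrt{qN}} .$$

For $z\perp\mathbb 1$, this and (11) give $Nz_r^2\le C_h(\log N)\,z'Wz/\sigma_2(W)$. Remark 2.1(c) completes the proof. ∎

Thus $c_hN\le\chi(\mathcal G)\le\psi(\mathcal G)\le C_h\,\chi(\mathcal G)\log N$. Together with (3) and Corollary 5.1, this shows that asymmetry takes the square root of the network factor, up to a logarithm, and can do no more.

*Corollary 6.1:* Let $\mathcal G$ be connected and $K_h$-minor-free. Under Assumption 2.1,

$$c_h\sqrt{\frac{T_{\rm sym}(\mathcal G)}{Q}}\le\frac{T(\mathcal G)}{Q}\le C_h\sqrt{\frac{T_{\rm sym}(\mathcal G)}{Q}}\,\log N,\qquad\qquad\frac{T_{\rm sym}(\mathcal G)}{T(\mathcal G)}\ge c_h\frac{N}{\log N}.$$

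## VII. EXAMPLES

We now consider the torus $\mathbb Z_s^d$, with $s\ge4$ even and $N=s^d$.

*Proposition 7.1:* Up to absolute constant factors, the convergence times are as follows.

| Network | $T_{\rm sym}/Q$ | $T/Q$ |
|---|---|---|
| ring, $d=1$ | $N^4$ | $N^2$ |
| square torus, $d=2$ | $N^2$ | $N\log N$ |
| cubic torus, $d=3$ | $N^{4/3}$ | $N^{2/3}$ |

If the weights in (1) may be negative, then convergence time $O(QN)$ is attainable for $d=2$.

*Proof:* Let $L_0$ be the Laplacian with unit weights. Every $W$ has $w_{ij}\le\sigma_N(W)$, and hence $W\preceq\sigma_N(W)L_0$. Also $\sigma_N(L_0)=4d$. It follows that $\chi$ has the order of $1/\sigma_2(L_0)$, which is $s^2$, and that $\psi$ has the order of $1/\gamma_r(L_0)$. With (3), this gives the values of $T_{\rm sym}$.

For $d=1$ we have $\gamma_r(L_0)=2-2\cos(\pi/N)$, and Corollary 5.1 applies.

For $d=2$ the graph embeds in a surface of genus one, so it is $K_8$-minor-free. The vector $z_i=\log(1+\mathrm{dist}(i,r))$ has $z'L_0z=O(\log s)$, while $\|z\|^2$ has order $s^2\log^2s$. Hence $\psi$ is at least of order $N\log N$. Proposition 6.2 gives the matching upper bound, and Corollary 5.1 applies again.

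For $d=3$, Proposition 4.3 with $D=6$ gives $\kappa(\mathcal G)^2\ge\chi/96$, which is the lower bound.

For the two remaining upper bounds we construct a matrix $B$, supported on the edges and the diagonal, such that $B\mathbb 1=0$, $\sigma_N(B)\le4$, $z'Bz\ge0$ for all $z$, and

$$\|z\|^2\le C\left(s^2\|Bz\|^2+z'L_0z\right)\qquad(z\perp\mathbb 1), \tag{13}$$

with $C$ an absolute constant. Given such a matrix, let $L=B+L_0/s$. Then

$$z'L_0z\le s\|z\|\|Lz\|,\qquad s^2\|Bz\|^2\le2s^2\|Lz\|^2+8d\,z'L_0z .$$

Substituting in (13) gives $\|z\|=O(s\|Lz\|)$. Thus $\kappa(L)=O(s)$, and Proposition 3.1 gives convergence time $O(Qs^2)$.

For $d=3$ we use one-way lanes, in the spirit of [5]. For each axis, take the lines parallel to it whose next two coordinates, in cyclic order, are even and odd respectively. All these lines are disjoint. Let $B$ be the identity minus the permutation matrix that shifts each line by one step and fixes the other nodes. Then $L$ has positive weights.

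For $d=2$ we use the staggered signs of Kogut and Susskind [20]. Let $B=B_1+B_2$, where

$$(B_1z)_{a,b}=z_{a+1,b}-z_{a-1,b},\qquad(B_2z)_{a,b}=(-1)^a(z_{a,b+1}-z_{a,b-1}).$$

These matrices are skew-symmetric and anticommute, so $\|Bz\|^2=\|B_1z\|^2+\|B_2z\|^2$.

In both cases only (13) remains to be checked. Divide the torus into cells of side two, and let $\bar z$ be the vector of cell averages, viewed as a function on the nodes. Then $\|z-\bar z\|^2=O(z'L_0z)$.

Each row of cells parallel to axis $a$ contains a cycle of nodes, passing through every cell of the row, whose successive differences appear in $\|Bz\|^2$. This cycle is a lane when $d=3$, and it has steps of length two when $d=2$. Let $\Pi_a$ denote averaging along axis $a$. The Poincaré inequality on these cycles gives

$$\|\bar z-\Pi_a\bar z\|^2=O\left(s^2\|Bz\|^2+z'L_0z\right).$$

The maps $\Pi_a$ are contractions and their product sends $\bar z$ to zero. Hence $\|\bar z\|\le\sum_a\|\bar z-\Pi_a\bar z\|$, which proves (13). ∎

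*Remark 7.1:* The square torus shows that the logarithms in Corollary 6.1 cannot be removed, and that Theorem 5.2 fails if negative weights are allowed. The cubic torus shows that the theorem fails without an excluded minor. There $\kappa(\mathcal G)^2$ has order $N^{2/3}$, whereas $\psi\ge N-1$ on every graph, as one sees by testing $W_r$ on the vector of all ones.

## VIII. CONCLUSIONS

For smooth, strongly convex local costs and networks that exclude a fixed minor, we determined the best worst-case convergence time of the Matei–Baras algorithm over all positive weights, up to a constant factor. Order-optimal weights are obtained by grounding one agent, solving a semidefinite program, and directing the links downhill along the grounded eigenvector. The design is centralized, but the iteration and its communication pattern are unchanged. We did not optimize the constant in the lower bound. For general graphs the construction still gives an upper bound, and the order of $T(\mathcal G)$ remains open.
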